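\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\q}{\boldsymbol{q}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks[4]

\title{Almost Perfect Monitoring Turns a Stackelberg Emission Game\\ into a Screening Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regulator commits to one bounded price adjustment for $n$ heterogeneous regions with linear-quadratic profits, and enforces an emission cap by reflection. She sees only the total output of each of a fixed number of blocs of regions, with a nondegenerate Brownian error of size $\sigma$. We allow path-dependent policies with public lotteries and require exact Nash equilibrium among the regions. We find the limit of her value as $n\sigma\to0$, uniformly in $n$ and in the regions' types. In general the limit is not the noiseless game. It is a screening problem, although all types are known: within each bloc, continuation profits must form the lower envelope of a menu, and there is no other constraint. Suppose the regulator values regional surplus, production cost parameters are equal and individual rationality is slack. Then the first-best value is available at $\sigma=0$, but it is approached as $\sigma\to0$ if and only if every bloc is homogeneous.
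\end{abstract}

\section{Introduction}\label{sec:intro}

Carbon emissions mix across borders, so it is easier to measure what a group of regions emits than to attribute the total to its members. If the total were known exactly, attribution would hardly matter. The regulator could announce a production plan and punish everyone at the first discrepancy, as in the group penalties of \cite{Holmstrom} and the ambient taxes of \cite{Segerson}. This enforces any plan that leaves each region better off than under the punishment. Real measurements are never exact. This paper determines how much of that power survives when the error is arbitrarily small but positive.

Our starting point is the model of \cite{BLWZ}, which adds a leader and a hard cap to the transboundary pollution games of \cite{PZ} and \cite{DL}. Its leader has one price instrument for $n$ heterogeneous regions, and its only noise is a measurement error in the common stock. Bo et al.\ regard exact Stackelberg--Nash solutions as intractable. They construct an approximate equilibrium in which each region maximizes its current profit, so threats play no role. When measurement is accurate enough to detect a single region, individuals need not be negligible (\citealt{LP}), and the finite game has to be solved.

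Existing theory reformulates such problems without identifying this limit. \cite{HHHP} turn a closed-loop Stackelberg game with one follower into a stochastic target problem. Several followers lead to systems of BSDEs (\citealt{EP}; \citealt{LZZ}), and \cite{Djete} proves a mean field limit under nondegenerate individual noise. In repeated games, the folk theorems of \cite{FLM} and \cite{BF} assume that the signal distinguishes between deviators, which an aggregate cannot do. Efficiency can fail without that assumption (\citealt{RMM}; \citealt{SS07}). Limit payoffs are then described or bounded by families of auxiliary optimization problems (\citealt{FL}; \citealt{SS10}). We know of no earlier result that identifies what a committed leader can implement with an almost perfect aggregate signal and a common instrument.

We answer this question for a closed-loop version of the model of Bo et al., with bounded price adjustments, a positive floor on the noise coefficient and public lotteries. Section~\ref{sec:game} lists the changes. A region with base price $a$ and cost parameter $c$ earns $(a+p)q-cq^2$ under the price adjustment $p$. Call a \emph{menu} any family of functions
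\[
(a,c)\longmapsto \int\frac{(a+p)^2}{4c}\,\lambda(dp)+cI,\qquad \lambda\text{ a lottery over prices},\quad I\ge0 .
\]
Theorem~\ref{thm:nec} shows that in every equilibrium, for every $n$ and every $\sigma>0$, the continuation profits per unit time of regions monitored together form the lower envelope of a menu. Up to sign, this is the incentive constraint of multidimensional screening (\citealt{RC}). Our main result, Theorem~\ref{thm:main}, proves the converse in the limit. As $n\sigma\to0$, the leader's value converges to that of a noiseless control problem with this single constraint. The convergence is uniform, so it covers both a fixed finite game and a continuum of types.

The screening constraint does not weaken as $\sigma\to0$, and the value can therefore jump at $\sigma=0$. Section~\ref{sec:econ} gives parameters for which this happens with the cost functional of Bo et al. It also treats a regulator who values regional surplus, when cost parameters are equal and individual rationality is slack. She can approach the first best exactly when each monitored bloc is homogeneous. In that setting, a more accurate aggregate cannot replace a finer one.

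The proof has three ingredients. First, we evaluate each region's continuation profit under the law created by \emph{another} region's deviation. This produces the menu. Second, we build exact equilibria. The leader adds public noise to make the signal's variance constant, and the Nash system then splits into scalar equations. We solve these by the Cole--Hopf transform, which Bo et al.\ apply to the leader's equation, and pass to the limit by Laplace's method. Lastly, the set of envelopes has empty interior among continuous functions of the type, so the full-dimensionality arguments used for folk theorems are unavailable. We use instead the fact that differences of envelopes span an algebra, an idea that goes back to \cite{Hartman} for convex functions. Our set of envelopes is analogous to the credible set of \cite{CWY}. In an adverse selection model, \cite{AEH} describe that set for two types and note that more types lead to a curvature flow equation.

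Section~\ref{sec:model} sets up the game, and Section~\ref{sec:followers} treats the followers. Section~\ref{sec:leader} proves the limit theorem, and Section~\ref{sec:econ} draws its economic consequences. An approximation argument is deferred to the Appendix.

\medskip
\noindent{\bf Notations.} $\mathcal P(E)$ is the set of probability measures on $E$, $\mathcal W_1$ is the Wasserstein distance, and $\nu(f):=\int f\,d\nu$. Filtrations satisfy the usual conditions. The constant $C$ may change from line to line. It depends on the fixed data of Section~\ref{sec:model}, but never on $n$, $\sigma$, the distribution of types or the strategies.

\section{Problem Formulation}\label{sec:model}

Fix $T,\mu>0$, $\delta\ge0$, an integer $d\ge1$, a Lipschitz cap $Z:[0,T]\to\R$, an initial stock $x_0\le Z(0)$ and a Lipschitz function $\varsigma:\R\to[\underline\varsigma,\bar\varsigma]\subset(0,\infty)$. Region $i$ has a publicly known type
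\[
\theta_i=(a_i,c_i,b_i)\in\Oc:=[\underline a,\bar a]\times[\underline c,\bar c]\times\{1,\dots,d\}\subset(0,\infty)^3,
\]
where $b_i$ is the bloc in which it is monitored. Put $\nu^{(n)}:=\frac1n\sum_i\delta_{\theta_i}$. Price adjustments lie in $[-\bar p,\bar p]$, where $0<\bar p<\underline a$.

\subsection{Monitored State Process with Reflection}

For a continuous $f$ with $f(0)=0$, let $\Gamma(f)=(x,g)$ be the unique solution of
\[
x(t)=x_0+f(t)-\delta\int_0^tx(s)\,ds-g(t)\le Z(t),
\]
where $g$ is continuous and non-decreasing, $g(0)=0$, and $g$ increases only when $x=Z$. Skorokhod's formula and Gronwall's inequality give, for $s<t$,
\begin{align}\label{eq:Gamma}
\|\Gamma(f)-\Gamma(f')\|_\infty\le C\|f-f'\|_\infty,\qquad
|x(t)-x(s)|\le C\Big(\operatorname*{osc}_{[s,t]}f+(t-s)(1+\|f\|_\infty)\Big).
\end{align}

Let $\sigma>0$. We use the weak formulation. A \emph{policy} consists of a filtered probability space $(\Omega,\F,\mathbb F,\Pb^0)$, a $d$-dimensional $\mathbb F$-Brownian motion $W^0$ and a progressive process $p$ with values in $[-\bar p,\bar p]$. The stock $X$, the abatement $A$ and the bloc readings $R_b$ are defined by
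\[
(X,A)=\Gamma\Big(\sigma\sum_b\int_0^\cdot\varsigma(X)\,dW^0_b\Big),\qquad dR_b=\eta\,dW^0_b,\qquad \eta(t):=\frac{n\sigma}{\mu}\varsigma(X(t)).
\]
The filtration is the public information. It contains the readings and any lotteries that the leader runs.

A production strategy is an element of $\U$, the set of real progressive processes $q$ such that $\E^0[\int_\tau^Tq^2dt\,|\,\F_\tau]$ is bounded uniformly over stopping times $\tau$. This set contains all bounded progressive processes. For $\q=(q_i)\in\U^n$, let $\Pb^{\q}$ have density $\mathcal E(\sum_i\int q_i\eta^{-1}dW^0_{b_i})_T$ with respect to $\Pb^0$. Then there is a $\Pb^{\q}$-Brownian motion $W^{\q}$ such that
\begin{align}\label{eq:state}
dR_b=\sum_{i:b_i=b}q_i\,dt+\eta\,dW^{\q}_b,\qquad
dX=\Big(\frac\mu n\sum_{i}q_i-\delta X\Big)dt+\sigma\varsigma(X)\sum_bdW_b^{\q}-dA .
\end{align}
We use two facts from \citet[Theorems 2.3 and 3.6]{Kazamaki}. The stochastic exponential of a continuous BMO martingale is uniformly integrable, and the associated Girsanov transform is an isomorphism between the spaces of continuous BMO martingales. Thus $\Pb^{\q}$ is a probability measure, and $\U$ is unchanged by such changes of measure.

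\subsection{The Objectives of the Regions and the Regulator}

For $\theta=(a,c,b)$, define
\[
\hat q_p(\theta):=\frac{a+p}{2c},\qquad e_p(\theta):=\hat q_p(\theta)^2,\qquad \bar e:=e_{\bar p},\qquad\underline e:=e_{-\bar p}.
\]
The output $\hat q_p$ maximizes current profit. We call $r_i:=q_i-\hat q_p(\theta_i)$ the \emph{distortion} of region $i$. This region maximizes
\begin{align}\label{eq:Ji}
J_i(\q):=\E^{\q}\int_0^T\big((a_i+p)q_i-c_iq_i^2\big)dt=c_i\,\E^{\q}\int_0^T\big(e_p(\theta_i)-r_i^2\big)dt .
\end{align}
The leader minimizes
\begin{align}\label{eq:J0}
J_0(\q):=\E^{\q}\Big[\int_0^T\frac1n\sum_iL(t,X,\theta_i,p,r_i)\,dt+c_{\rm A}A(T)+c_{\rm E}X(T)\Big].
\end{align}
Here $c_{\rm A},c_{\rm E}\ge0$ and $L=\ell_0(t,x,\theta,p)+\ell_1(t,\theta,p)r+\ell_2(\theta)r^2$, with $\ell_0,\ell_1,\ell_2$ bounded and Lipschitz. The main example is
\begin{align}\label{eq:L}
L=c_{\rm P}\Big(\frac{p}{\varsigma(x)}\Big)^2+\omega c\Big(r+\frac p{2c}\Big)^2,\qquad c_{\rm P}>0,\quad\omega\ge0 .
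\end{align}
The second term is $\omega$ times the surplus lost by moving output away from its unregulated level $a/(2c)$.

\subsection{Stackelberg Game Problem}\label{sec:game}

\begin{definition}
Given a policy, $\q\in\U^n$ is a Nash equilibrium if $J_i(\q)\ge J_i(q_i',\q^{-i})$ for all $i$ and all $q_i'\in\U$. The leader's value $V^{(n)}_\sigma$ is the infimum of $J_0(\q)$ over all policies and their Nash equilibria.
\end{definition}

The dynamics and objectives of \cite{BLWZ} correspond to $d=1$, $\varsigma(x)=x$, $p=uX$ and $\omega=0$. Our formulation differs in three ways. Strategies react to the public record rather than to the underlying noise. The price adjustment lies in a band, and no sign constraint is placed on the stock. Finally, $\varsigma$ has a positive floor. The upper bound on $\varsigma$ is no restriction for their model, because $X\le Z$.

\section{Exact Nash Equilibrium for Followers}\label{sec:followers}

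\subsection{Menus and Feasible Plans}

An \emph{item} is a function $\int e_p\,\lambda(dp)+I$ of $(a,c)$, with $\lambda\in\mathcal P([-\bar p,\bar p])$ and $I\ge0$. Equivalently, it has the form
\begin{align}\label{eq:item}
\frac{a^2+2am_1+m_2}{4c^2}+I,\qquad m_1^2\le m_2\le\bar p^2,\quad I\ge0 .
\end{align}
Let $\K$ be the set of functions $g$ on $\Oc$ such that, for each $b$, the function $g(\cdot,\cdot,b)$ is the infimum of a family of items containing $\bar e$. In particular, $4c^2g-a^2$ is concave in $(a,c^2)$ on each bloc.

\begin{lemma}\label{lem:K}
The set $\K$ is a compact convex subset of $C(\Oc)$ and is closed under infima. Its elements are uniformly Lipschitz and lie between $\underline e$ and $\bar e$.
\end{lemma}
\begin{proof}
Items are uniformly Lipschitz and are at least $\underline e$. They form a convex set, and a convex combination of two infima is the infimum of the convex combinations. It remains to check closedness. If $g_k\in\K$ and $\epsilon_k:=\|g_k-g\|_\infty\to0$, then $g=\bar e\wedge\inf_k(g_k+\epsilon_k)\in\K$.
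\end{proof}

By convexity, $s\K+t\K=(s+t)\K$ for $s,t\ge0$. Also, conditional expectations of $\K$-valued random variables are $\K$-valued.

\begin{definition}\label{def:plan}
Let $\nu\in\mathcal P(\Oc)$. A plan is a pair $(p,r)$ on some filtered probability space, where $p$ is progressive with values in $[-\bar p,\bar p]$, $r(t,\theta)$ is jointly progressive and Borel in $\theta$, and
\[
\|(p,r)\|_\nu^2:=\E\int_0^T\big(p^2+\nu(r^2)\big)dt<\infty .
\]
The plan is $\nu$-feasible if for every $t$ there is an $\F_t$-measurable $Y(t)$ with values in $(T-t)\K$ such that, for $\nu$-a.e.\ $\theta$,
\begin{align}\label{eq:feas}
\E\Big[\int_t^T\big(e_{p(s)}(\theta)-r(s,\theta)^2\big)ds\,\Big|\,\F_t\Big]=Y(t,\theta)\quad\text{a.s.}
\end{align}
\end{definition}

The cumulative output of a plan is $Q(t):=\int_0^t\nu(\hat q_p+r)\,ds$. Its noiseless state is $(X,A):=\Gamma(\mu Q)$, and its cost is
\[
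\bar J(p,r;\nu):=\E\Big[\int_0^T\!\!\int_{\Oc}L(t,X,\theta,p,r(t,\theta))\,\nu(d\theta)dt+c_{\rm A}A(T)+c_{\rm E}X(T)\Big].
\]
The \emph{screening problem} is
\begin{align}\label{eq:Vbar}
\bar V(\nu):=\inf\{\bar J(p,r;\nu):\ (p,r)\text{ is $\nu$-feasible}\}.
\end{align}
Plans with $r=0$ are feasible. Since $Y\ge0$, every feasible plan satisfies
\begin{align}\label{eq:energy}
\E\Big[\int_t^Tr(s,\theta)^2ds\,\Big|\,\F_t\Big]\le(T-t)\|\bar e\|_\infty\quad\text{for $\nu$-a.e. }\theta .
\end{align}
Hence $|\bar V|\le C$. By \eqref{eq:Gamma}, two plans on the same probability space satisfy
\begin{align}\label{eq:Jlip}
|\bar J(p,r;\nu)-\bar J(p',r';\nu)|\le C\big(1+\|(p,r)\|_\nu+\|(p',r')\|_\nu\big)\|(p-p',r-r')\|_\nu .
\end{align}

\subsection{Every Equilibrium Satisfies the Screening Constraint}

\begin{theorem}\label{thm:nec}
Let $n\ge1$ and $\sigma>0$, and let $\q$ be a Nash equilibrium of any policy. Then regions of equal type have equal distortions. Setting $r(\cdot,\theta_i):=r_i$ defines a $\nu^{(n)}$-feasible plan under $\Pb^{\q}$, and
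\begin{align}\label{eq:noise}
|J_0(\q)-\bar J(p,r;\nu^{(n)})|\le C\sigma .
\end{align}
\end{theorem}

We need two lemmas. The first is the usual martingale form of the incentive constraint (\citealt{Sannikov}; \citealt{EP}). For $\q\in\U^n$, the process $y_i(t):=\E^{\q}[\int_t^T(e_p(\theta_i)-r_i^2)ds\,|\,\F_t]$ is bounded. The Kunita--Watanabe decomposition gives
\begin{align}\label{eq:KW}
dy_i=-\big(e_p(\theta_i)-r_i^2\big)dt+\zeta_i\eta\,dW^{\q}_{b_i}+dM_i,
\end{align}
where $M_i$ is a martingale with $[M_i,W^{\q}_{b_i}]=0$. By the energy inequality for BMO martingales, $\int_\tau^Tr_i^2dt$ has uniformly bounded conditional second moments. Hence $\zeta_i\in\U$.

\begin{lemma}\label{lem:FOC}
The profile $\q$ is a Nash equilibrium if and only if $\zeta_i=2r_i$ a.e.\ for every $i$.
\end{lemma}
\begin{proof}
Let $\q'$ be obtained by adding $\Delta\in\U$ to $q_i$. Under $\Pb^{\q'}$, the process $y_i+\int_0^\cdot(e_p(\theta_i)-r_i^2-\zeta_i\Delta)dt$ is a local martingale. It is dominated by the integrable variable $\|y_i\|_\infty+C+\int_0^T(r_i^2+\zeta_i^2+\Delta^2)dt$, so it is a martingale. The two measures agree on $\F_0$. Therefore
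\[
J_i(\q')-J_i(\q)=c_i\,\E^{\q'}\int_0^T\big((\zeta_i-2r_i)\Delta-\Delta^2\big)dt .
\]
This is nonpositive if $\zeta_i=2r_i$. Otherwise it is positive for $\Delta=(\zeta_i-2r_i)/2$.
\end{proof}

\begin{lemma}\label{lem:env}
On a filtered probability space, let $W$ be a scalar Brownian motion and $p$ a price process. Let $\eta>0$ be progressive, bounded and bounded away from zero. Let $(\theta_i)$ be countably many types in one bloc. Suppose that $y_i$ is bounded, $r_i\in\U$ and
\[
dy_i=-\big(e_p(\theta_i)-r_i^2\big)dt+2r_i\eta\,dW+dM_i,\qquad y_i(T)=0,
\]
where $M_i$ is a local martingale with $[M_i,W]=0$. Then for each $t$ there is an $\F_t$-measurable $Y(t)\in(T-t)\K$ with $Y(t,\theta_i)=y_i(t)$ for all $i$. Moreover, $r_i=r_j$ a.e.\ whenever $\theta_i=\theta_j$.
\end{lemma}
\begin{proof}
Let $\E^j$ be the expectation under the measure with density $\mathcal E(-\int r_j\eta^{-1}dW)_T$. In the game, this is the law that results when region $j$ switches to maximizing current profit. Under this measure, the drift of $y_i$ is
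\[
-\big(e_p(\theta_i)-r_i^2+2r_ir_j\big)=-\big(e_p(\theta_i)+r_j^2\big)+(r_i-r_j)^2 .
\]
The local martingale part is a martingale, as in the previous proof. Consequently,
\begin{align}\label{eq:key}
y_i(t)=f_j(t,\theta_i)-\E^j\Big[\int_t^T(r_i-r_j)^2ds\,\Big|\,\F_t\Big],\qquad
f_j(t,\theta):=\E^j\Big[\int_t^T\big(e_p(\theta)+r_j^2\big)ds\,\Big|\,\F_t\Big].
\end{align}
Each $f_j(t,\cdot)$ is $T-t$ times an item. We have $y_i(t)\le f_j(t,\theta_i)$ for all $j$, with equality for $j=i$. The original equation also gives $y_i(t)\le(T-t)\bar e(\theta_i)$. So we may take $Y(t):=(T-t)\bar e\wedge\inf_jf_j(t,\cdot)$.

If $\theta_i=\theta_j$, then \eqref{eq:key} gives $y_i(0)\le y_j(0)$, and symmetry gives equality. Hence $r_i=r_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
By Lemma~\ref{lem:FOC}, Lemma~\ref{lem:env} applies to each nonempty bloc. Since $\K$ is defined bloc by bloc, the resulting functions can be pasted together. By \eqref{eq:state}, the true state is $\Gamma(\mu Q+\sigma\sum_b\int\varsigma(X)dW_b^{\q})$. Estimate \eqref{eq:noise} then follows from \eqref{eq:Gamma} and Doob's inequality.
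\end{proof}

\section{The Leader's Problem with Vanishing Measurement Error}\label{sec:leader}

\subsection{The Limit Theorem}

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, the following statements hold.
\begin{enumerate}[{\rm(i)}]
\item For every $\epsilon>0$ there is $\kappa_0>0$ such that, for all $n$ and all types,
\[
0<n\sigma\le\kappa_0\quad\Longrightarrow\quad\big|V^{(n)}_\sigma-\bar V(\nu^{(n)})\big|\le\epsilon .
\]
In this range, some policy has exactly one Nash equilibrium in bounded strategies, and this equilibrium costs at most $\bar V(\nu^{(n)})+\epsilon$.
\item For all $\nu,\nu'\in\mathcal P(\Oc)$, $|\bar V(\nu)-\bar V(\nu')|\le C\,\mathcal W_1(\nu,\nu')^{1/4}$.
\end{enumerate}
In particular, $V^{(n)}_\sigma\to\bar V(\nu^{(n)})$ as $\sigma\downarrow0$ for fixed $n$. Also, $V^{(n)}_{\sigma_n}\to\bar V(\nu)$ if $\sigma_n>0$, $n\sigma_n\to0$ and $\nu^{(n)}\to\nu$ weakly.
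\end{theorem}

Because the cost is arbitrary within our class, the theorem also identifies the implementable deterministic outcomes.

\begin{corollary}\label{cor:folk}
Fix $n$ and the types. A deterministic plan is a limit in $\|\cdot\|_{\nu^{(n)}}$ of Nash equilibrium plans as $\sigma\downarrow0$ if and only if it is $\nu^{(n)}$-feasible.
\end{corollary}

The lower bound in (i) is Theorem~\ref{thm:nec}. For the upper bound we construct a class of policies whose equilibria can be computed exactly.

\subsection{Review Schemes and Their Exact Equilibria}

A \emph{review scheme} starting at $t_0$ is a finite forest with a probability distribution on its roots. Each node $v$ carries an interval $[t_v,t_v+h_v)$, a price $p_v$ and a nonempty set $B_v$ of tested blocs. Roots start at $t_0$, children start when their parent ends, and leaves end at $T$. Each other node has transition probabilities $\pi_{vv'}(x)$ to its children, which are Lipschitz in $x\in\R$.

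The scheme is driven by a $d$-dimensional signal $S$. During node $v$, the price is $p_v$ and the leader records
\[
\xi(t):=\sum_{b\in B_v}\big(S_b(t)-S_b(t_v)\big).
\]
When the node ends, a fresh public lottery selects the child $v'$ with probability $\pi_{vv'}(\xi(t_v+h_v))$.

Fix $\kappa>0$, put $\kappa_v^2:=|B_v|\kappa^2$, and let $\Xi$ be a standard normal variable. We define functions $y_v$ on $\Oc$ by backward induction. Set $\varphi_v(\theta,x):=\sum_{v'}\pi_{vv'}(x)y_{v'}(\theta)$, with $\varphi_v=0$ at leaves, and
\begin{align}\label{eq:U}
U_v(\tau,\theta,x):=
\begin{cases}
-2\kappa_v^2\log\E\exp\Big(-\dfrac{\varphi_v(\theta,x+\kappa_v\sqrt\tau\,\Xi)}{2\kappa_v^2}\Big),&b\in B_v,\\[0.8em]
\E\,\varphi_v(\theta,x+\kappa_v\sqrt\tau\,\Xi),&b\notin B_v .
\end{cases}
\end{align}
Then put $y_v(\theta):=h_ve_{p_v}(\theta)+U_v(h_v,\theta,0)$. The \emph{value} of the scheme is the mean of $y_v$ over the roots.

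Both operations in \eqref{eq:U} are monotone and commute with adding constants. It follows that $0\le y_v\le T\|\bar e\|_\infty$ and that $y_v$ is $C$-Lipschitz. It also follows that $|\partial_xU_v|$ is at most the Lipschitz constant of $\varphi_v(\theta,\cdot)$.

During node $v$, with $\tau=t_v+h_v-t$, define
\begin{align}\label{eq:review}
p(t):=p_v,\qquad r(t,\theta):=\tfrac12\partial_xU_v(\tau,\theta,\xi(t))\mathbf 1_{\{b\in B_v\}} .
\end{align}
The process $r$ is bounded, and it is continuous in $\theta$. When $S/\kappa$ is a standard Brownian motion and $t_0=0$, we call $(p,r)$ the \emph{review plan} with parameter $\kappa$.

\begin{proposition}\label{prop:review}
A review plan is $\nu$-feasible for every $\nu$. If $0<n\sigma\bar\varsigma/\mu\le\kappa$, there is a policy with exactly one Nash equilibrium in bounded strategies, under which $(p,r_1,\dots,r_n)$ has the law of $(p,r(\cdot,\theta_1),\dots,r(\cdot,\theta_n))$.
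\end{proposition}
\begin{proof}
The Cole--Hopf transform gives
\[
\partial_\tau U_v=\tfrac12\kappa_v^2\partial_{xx}U_v-\tfrac14(\partial_xU_v)^2\mathbf 1_{\{b\in B_v\}} .
\]
Put $y(t,\theta):=\tau e_{p_v}(\theta)+U_v(\tau,\theta,\xi(t))$ during node $v$. By It\^o's formula,
\begin{align}\label{eq:reviewBSDE}
dy=-(e_p-r^2)\,dt+\partial_xU_v\sum_{b'\in B_v}dS_{b'}+dM,\qquad y(T)=0 .
\end{align}
Here $M$ collects the jumps at the lotteries. These have conditional mean zero by the definition of $\varphi_v$. For a type in bloc $b$, the coefficient of $dS_b$ is $2r$. Apply Lemma~\ref{lem:env} to a dense sequence of types in each bloc, with $W=S_b/\kappa$ and $\eta=\kappa$. Since $y$ is continuous in $\theta$, we get $y(t,\cdot)\in(T-t)\K$. This proves feasibility.

To build the policy, let the filtration be generated by $W^0$, an independent $d$-dimensional Brownian motion $\widetilde W$ and the lotteries. Put $q_i:=\hat q_p(\theta_i)+r(\cdot,\theta_i)$, and drive the scheme by
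\[
dS_b=dR_b-\sum_{i:b_i=b}q_i\,dt+\sqrt{\kappa^2-\eta^2}\,d\widetilde W_b .
\]
Under $\Pb^0$, the martingale part of $S/\kappa$ is a Brownian motion. During each node, $\xi$ therefore solves a scalar SDE with bounded Borel drift and constant nonzero diffusion coefficient. Such an equation has a unique strong solution (\citealt{Zvonkin}), so the policy and $\q$ are well defined.

Under $\Pb^{\q}$ we have $dS_b=\eta\,dW_b^{\q}+\sqrt{\kappa^2-\eta^2}\,d\widetilde W_b$, so $S/\kappa$ is a Brownian motion. The lotteries keep their conditional laws, because the density process is continuous. This gives the stated law. Comparing \eqref{eq:reviewBSDE} with \eqref{eq:KW} shows that $\zeta_i=2r_i$. By Lemma~\ref{lem:FOC}, $\q$ is an equilibrium.

Let $\q'$ be another bounded equilibrium of this policy, with distortions $r_i'$ and continuation values $y_i'$. Under $\Pb^{\q'}$, the signal $S_b$ has drift $\sum_{j:b_j=b}(r_j'-r_j)$. The bounded processes $D_i:=y_i'-y(\cdot,\theta_i)$ vanish at $T$. By \eqref{eq:KW} and \eqref{eq:reviewBSDE}, the drift of $D=(D_i)$ is at most $C'|r'-r|$ in norm, for some finite $C'$. Also $d[D_i]\ge4\eta^2(r_i'-r_i)^2dt$. It\^o's formula for $e^{\Lambda t}|D|^2$ yields
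\[
0\ge\E^{\q'}\int_0^Te^{\Lambda t}\big(\Lambda|D|^2-2C'|D||r'-r|+4\eta^2|r'-r|^2\big)dt .
\]
Taking $\Lambda$ large shows that $r'=r$.
\end{proof}

\subsection{Implementation by Laplace's Method}

Fix a node, a type with $b\in B_v$, and $\tau>0$. Suppose that, as $\kappa\to0$, $\varphi_v(\theta,\cdot)$ converges uniformly to a bounded continuous function $\varphi$ and $x_\kappa\to0$. Differentiating the Gaussian kernel shows that $\frac12\partial_xU_v(\tau,\theta,x_\kappa)$ is the mean of $-(z-x_\kappa)/\tau$ under the density proportional to
\[
\exp\Big(-\frac{\varphi_v(\theta,z)+(z-x_\kappa)^2/\tau}{2\kappa_v^2}\Big).
\]
Laplace's method therefore gives
\begin{align}\label{eq:Laplace}
U_v(\tau,\theta,x_\kappa)\to\min_z\Big(\varphi(z)+\frac{z^2}\tau\Big),\qquad
\tfrac12\partial_xU_v(\tau,\theta,x_\kappa)\to-\frac{z_*}\tau .
\end{align}
The second limit holds whenever the minimizer $z_*$ is unique. For $b\notin B_v$, we simply have $U_v\to\varphi(0)$.

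We first show that every envelope can be delivered as a continuation value.

\begin{lemma}\label{lem:deliver}
Let $t<T$ and $g\in(T-t)\K$. There are review schemes starting at $t$, indexed by $\kappa$, whose values with parameter $\kappa$ converge uniformly to $g$ as $\kappa\to0$.
\end{lemma}
\begin{proof}
Fix $\epsilon>0$. By compactness, on each bloc $g$ is within $\epsilon$ of
\[
g^\epsilon:=(T-t)\Big(\bar e\wedge\min_j(f_j+I_j)\Big),\qquad f_j:=\int e_p\,\lambda_j(dp),
\]
for a finite family of items depending on the bloc. We may take the $\lambda_j$ finitely supported, and the $I_j$ positive and distinct. For $h<(T-t)/d$, put $x_j:=\sqrt{h(T-t)I_j}$. Let $\psi_j$ be tent functions of height one centred at $x_j$, with disjoint supports that avoid $0$.

Run $d$ consecutive nodes of length $h$ at price $\bar p$, the $b$-th of which tests bloc $b$ alone. At the end of that node, use the items of bloc $b$ as follows. With probability $\psi_j(\xi)$, draw a price from $\lambda_j$ and keep it until $T$. With the remaining probability, go to the next test. After the last test, keep $\bar p$.

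Consider a type in bloc $b$, and let $\kappa\to0$. Tests of other blocs pass on the value of the next node, because $\psi_j(0)=0$. By \eqref{eq:Laplace}, the value of the scheme tends to
\[
bh\,\bar e+\min_z\Big\{(T-t-bh)\Big(\bar e-\sum_j\psi_j(z)(\bar e-f_j)\Big)+\frac{z^2}h\Big\}.
\]
As the tents shrink, this tends uniformly to a function within $Ch$ of $g^\epsilon$. The convergence in $\kappa$ is also uniform, because values are $C$-Lipschitz. Choose $h$ small, then narrow tents, and finish by a diagonal argument.
\end{proof}

Next we implement plans that satisfy the constraint with a margin. Let $\alpha\in(0,T)$, and divide $[0,T-\alpha)$ into intervals of length $h$. A \emph{simple plan} follows a random path through a finite forest with constant transition probabilities, one generation per interval. Node $v$ prescribes a price $p_v$ and a distortion $\rho_v\in C(\Oc)$ on $[t_v,t_v+h)$. On $[T-\alpha,T]$ the plan is $(0,0)$. Put
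\[
F_v:=\E\Big[\int_{t_v+h}^{T-\alpha}(e_p-r^2)\,dt\,\Big|\,\text{the path visits }v\Big]\in C(\Oc).
\]
The simple plan is \emph{strict} if there are $g_0\in\K$ and $w>h\max_v\|\rho_v\|_\infty$ such that
\begin{align}\label{eq:strict}
F_v+\alpha g_0\pm2w\rho_v\in(T-t_v-h)\K\qquad\text{for every }v .
\end{align}

\begin{lemma}\label{lem:implement}
For a strict simple plan $(p,r)$, there are review plans $(p^\kappa,r^\kappa)$ with parameter $\kappa$ such that, for every $\nu$,
\[
\limsup_{\kappa\to0}\big|\bar J(p^\kappa,r^\kappa;\nu)-\bar J(p,r;\nu)\big|\le C\sqrt\alpha .
\]
\end{lemma}
\begin{proof}
Keep the nodes and prices of the plan, and test all blocs at each node. After the last generation, append the scheme of Lemma~\ref{lem:deliver} for $\alpha g_0$. Put $\chi(x):=(-1)\vee(x/w)\wedge1$, with positive and negative parts $\chi^\pm$. At the end of node $v$, with probability $\chi^\pm(\xi)$, \emph{switch} to the scheme of Lemma~\ref{lem:deliver} for $F_v+\alpha g_0\pm2w\rho_v$. Otherwise continue with the original transition.

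We claim that $y_v\to h(e_{p_v}-\rho_v^2)+F_v+\alpha g_0$ pointwise, at every node of the plan. Suppose that this holds for the children of $v$, or that $v$ is in the last generation. Then, uniformly in $x$,
\[
\varphi_v(\theta,x)\to F_v(\theta)+\alpha g_0(\theta)+2w\rho_v(\theta)\chi(x).
\]
For $0<\tau\le h$ and $\rho=\rho_v(\theta)$,
\[
2w\rho\chi(z)+\frac{z^2}\tau\ \ge\ -2|\rho||z|+\frac{z^2}\tau\ \ge\ -\rho^2\tau .
\]
Since $|\rho|\tau<w$, equality holds throughout exactly when $z=-\rho\tau$. Thus \eqref{eq:Laplace} proves the claim by backward induction. It also gives $\frac12\partial_xU_v(\tau,\theta,x_\kappa)\to\rho_v(\theta)$.

Realize $S=\kappa W$ with a fixed Brownian motion $W$, and let the scheme follow the path of the simple plan until the first switch. The probability of a switch tends to $0$ with $\kappa$. Before a switch and before $T-\alpha$, we have $p^\kappa=p$, $|r^\kappa|\le C/w$ and $r^\kappa\to r$ pointwise. By \eqref{eq:energy}, the expected integral of $\nu((r^\kappa)^2)$ after a switch is at most $C$ times the probability of a switch. The same bound shows that the interval $[T-\alpha,T]$ contributes at most $C\alpha$. Hence
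\[
\limsup_{\kappa\to0}\|(p^\kappa-p,r^\kappa-r)\|_\nu^2\le C\alpha .
\]
Since $\|(p^\kappa,r^\kappa)\|_\nu\le C$, estimate \eqref{eq:Jlip} completes the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:folk}}

The remaining step is proved in Appendix~\ref{sec:app}.

\begin{proposition}\label{prop:approx}
Let $N\ge1$ be an integer and let $\mathcal W_1(\nu,\nu')\le N^{-2}$. For every $\nu'$-feasible plan $(p,r)$, there is a strict simple plan $(\tilde p,\tilde r)$ with $\alpha=T/(N+1)$ such that
\[
|\bar J(\tilde p,\tilde r;\nu)-\bar J(p,r;\nu')|\le CN^{-1/2}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal W_1(\nu,\nu')\le N^{-2}$. Proposition~\ref{prop:approx} and Lemma~\ref{lem:implement} give a review plan with
\begin{align}\label{eq:upper}
\bar J(p,r;\nu)\le\bar V(\nu')+CN^{-1/2}.
\end{align}
This plan is $\nu$-feasible, so $\bar V(\nu)\le\bar V(\nu')+CN^{-1/2}$. Optimizing over $N$ and using symmetry proves (ii) when $\mathcal W_1\le1$. The bound $|\bar V|\le C$ covers the other case.

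Now take $\nu'=\nu$ in \eqref{eq:upper}. For each $\nu$, some review plan satisfies $\bar J(p,r;\nu)<\bar V(\nu)+\epsilon/2$. Both sides are weakly continuous in $\nu$. For the left side, this holds because $r$ is bounded and continuous in $\theta$. As $\mathcal P(\Oc)$ is compact, finitely many review plans suffice for all $\nu$. Let $\kappa$ be the least of their parameters.

If $n\sigma\le\mu\kappa/\bar\varsigma$, Proposition~\ref{prop:review} and \eqref{eq:noise} give a policy whose unique bounded equilibrium costs at most $\bar V(\nu^{(n)})+\epsilon/2+C\sigma$. Theorem~\ref{thm:nec} gives $V_\sigma^{(n)}\ge\bar V(\nu^{(n)})-C\sigma$. Since $\sigma\le n\sigma$, part (i) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:folk}]
Write $\nu=\nu^{(n)}$, and let $(p^0,r^0)$ be a deterministic plan. Suppose that feasible plans converge to it. Their functions $\E Y(t)\in(T-t)\K$ converge in $L^1(\nu)$ to $\int_t^T(e_{p^0}-(r^0)^2)ds$. By compactness of $\K$, the plan $(p^0,r^0)$ is feasible. Together with Theorem~\ref{thm:nec}, this proves necessity.

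Conversely, let $(p^0,r^0)$ be feasible. Choose Lipschitz functions $p^1(t)$ and $r^1(t,\theta)$ within distance $\epsilon$ of it. Apply Theorem~\ref{thm:main} with $L=(p-p^1)^2+(r-r^1)^2$ and $c_{\rm A}=c_{\rm E}=0$. Then $\bar V(\nu)\le\epsilon^2$. For all small $\sigma$, some equilibrium plan therefore lies within $3\epsilon$ of $(p^0,r^0)$.
\end{proof}

\section{Economic Analysis}\label{sec:econ}

Throughout this section, $L$ is given by \eqref{eq:L}. We first record the noiseless benchmark. Call a bounded deterministic plan \emph{individually rational} if
\[
\int_t^T\big(e_p(\theta_i)-r(s,\theta_i)^2\big)ds\ge(T-t)\underline e(\theta_i)\qquad\text{for all }t\text{ and }i .
\]
Let $V_{\rm IR}$ be the infimum of $\bar J(\cdot;\nu^{(n)})$ over these plans. Let $V_{\rm FB}$, the first best, be the infimum over all plans.

At $\sigma=0$, every individually rational plan is a Nash outcome. The leader follows it until some reading leaves its planned path, and sets the price $-\bar p$ afterwards. A region that triggers this at time $t$ has followed the plan a.e.\ up to $t$, and earns at most $c_i(T-t)\underline e(\theta_i)$ from then on. So the leader's value at $\sigma=0$ is at most $V_{\rm IR}$.

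If each bloc contains a single type, individually rational plans are feasible. Indeed, every number in $[\underline e(\theta),\bar e(\theta)]$ equals $e_p(\theta)$ for some $p$. In a heterogeneous bloc there is a further restriction. By \eqref{eq:item}, for fixed $c$, an item times $4c^2$ has the form $(a+m_1)^2+m$ with $m\ge0$. Consequently,
\begin{align}\label{eq:mono}
a\longmapsto 2c\sqrt{g(a,c,b)}-a\quad\text{is non-increasing for every }g\in\K .
\end{align}

\begin{proposition}\label{prop:FB}
Let $\omega,c_{\rm A},c_{\rm E}>0$ and $c_i=c$ for all $i$. Put $\varpi:=\mu\max(c_{\rm A},c_{\rm E})/\omega$, and assume that $\varpi^2\le\bar p(2\underline a-\bar p)$. Then $V_{\rm IR}=V_{\rm FB}$. However, $\lim_{\sigma\downarrow0}V^{(n)}_\sigma=V_{\rm FB}$ if and only if $a_i=a_j$ whenever $b_i=b_j$.
\end{proposition}
\begin{proof}
Write $\nu=\nu^{(n)}$. Given a plan, put $\bar r:=\nu(r)+p/(2c)$. The plan $(0,\bar r)$ has the same state, and its cost is lower by
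\begin{align}\label{eq:saving}
\E\int_0^T\Big(c_{\rm P}\frac{p^2}{\varsigma(X)^2}+\omega c\,\nu\big((r-\nu(r))^2\big)\Big)dt .
\end{align}
So $V_{\rm FB}$ is the infimum over plans $(0,\bar r)$. These may be taken deterministic, since the cost is an average of pathwise costs.

Suppose that aggregate output is raised by $\Delta(t)\ge0$. Skorokhod's formula for $e^{\delta t}X$ shows that both $X$ and the measure $dA$ increase. The quantity $e^{\delta T}X(T)+\int_0^Te^{\delta t}dA$ increases by $\mu\int_0^Te^{\delta t}\Delta\,dt$, and $X(T)+A(T)$ increases by at most $\mu\int_0^T\Delta\,dt$. Hence the increase in $c_{\rm A}A(T)+c_{\rm E}X(T)$ lies between
\begin{align}\label{eq:marg}
\mu e^{-\delta T}\min(c_{\rm A},c_{\rm E})\int_0^T\Delta\,dt\qquad\text{and}\qquad\omega\varpi\int_0^T\Delta\,dt .
\end{align}
It follows that truncating $\bar r$ to $[-\varpi/(2c),0]$ does not raise the cost. The truncated plan is individually rational, because $4c^2(e_0-\underline e)=\bar p(2a-\bar p)\ge\varpi^2$. Thus $V_{\rm IR}=V_{\rm FB}$. If the blocs are homogeneous, this plan is feasible and $\bar V(\nu)=V_{\rm FB}$.

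Now let $a_i<a_j$ and $b_i=b_j$, and suppose that $\bar V(\nu)=V_{\rm FB}$. Along a minimizing sequence of feasible plans, \eqref{eq:saving} tends to zero. Along a subsequence, $4c^2T^{-1}\E\int_0^Tr(t,\theta_l)^2dt$ therefore converges to the same number $G$ for every $l$, and $\E Y(0)/T\to g\in\K$. Then $4c^2g(\theta_l)=a_l^2-G$.

If $G>0$, the function $\sqrt{a^2-G}-a$ is strictly increasing, which contradicts \eqref{eq:mono}. So $G=0$, and $V_{\rm FB}=\bar J(0,0;\nu)$ by \eqref{eq:Jlip}. But \eqref{eq:marg} shows that a small constant $\bar r<0$ costs strictly less. Hence $\bar V(\nu)>V_{\rm FB}$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

The marginal profit of a region is $-2cr$, so this is the implicit tax that it faces. The first best requires the same tax for everyone. The next result shows what replaces this rule when actually moving the price is very costly.

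\begin{proposition}\label{prop:sqrt}
Let $d=1$, $\delta=0$, $\omega>0$ and $c_{\rm A}=c_{\rm E}>0$, and put $\varpi:=\mu c_{\rm E}/\omega$. Let $\nu\in\mathcal P(\Oc)$ be concentrated on a single value of $c$. With $V_{\rm FB}$ computed for $\nu$,
\[
\lim_{c_{\rm P}\to\infty}\bar V(\nu)=V_{\rm FB}+\frac{\omega T}{4c}\min_{0\le z\le\bar p}\int\Big(\sqrt{2az-z^2}-\varpi\Big)^2\nu(d\theta).
\]
\end{proposition}
\begin{proof}
Here $A(T)+X(T)=x_0+\mu Q(T)$. Completing the square gives
\[
\bar J=V_{\rm FB}+\E\int_0^T\Big(c_{\rm P}\frac{p^2}{\varsigma(X)^2}+\frac\omega{4c}\,\nu\big((p+2cr+\varpi)^2\big)\Big)dt .
\]
The plan with $p=0$ and $2cr=-\sqrt{2az-z^2}$ has $e_p-r^2=e_{-z}$. It is therefore feasible, which gives the upper bound.

For the lower bound, take nearly optimal plans as $c_{\rm P}\to\infty$. Then $\E\int p^2dt\to0$, and $\E Y(0)/T\to g\in\K$ along a subsequence. Put $z(a):=a-2c\sqrt g$. For $\nu$-a.e.\ type,
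\[
\frac{4c^2}T\,\E\int_0^Tr^2dt\to2az(a)-z(a)^2 .
\]
Hence $z(a)\in[0,\bar p]$ on the support of $\nu$. By the triangle inequality in $L^2$, the limiting excess cost is at least $\frac{\omega T}{4c}\int\Phi_a(z(a))\,d\nu$, where $\Phi_a(z):=(\sqrt{2az-z^2}-\varpi)^2$.

The function $\Phi_a$ is monotone on each side of its minimizer $z^*(a)\in[0,\bar p]$, and $z^*$ is non-increasing. By \eqref{eq:mono}, $z(\cdot)$ is non-decreasing. The closed intervals with endpoints $z(a)$ and $z^*(a)$ thus intersect pairwise, so they share a point $z$. Then $\Phi_a(z)\le\Phi_a(z(a))$ throughout the support.
\end{proof}

In this limit, each region is held to the profit it would earn under a common price cut $z$, and its implicit tax $\sqrt{2az-z^2}$ grows with its base price.

Finally, the discontinuity does not depend on the surplus term. It also occurs for the cost functional of \cite{BLWZ}.

\begin{proposition}\label{prop:gap}
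Let $\omega=0$, $\delta=0$ and $c_{\rm A}=c_{\rm E}>0$. Assume the following.
\begin{enumerate}[{\rm(a)}]
\item Regions $1,2,3$ lie in one bloc, with $a_1<a_2<a_3$ and $c_2>\max(c_1,c_3)$.
\item The cap is strictly increasing, $Z(0)=x_0$, and its Lipschitz constant is less than $\mu\,\nu^{(n)}(\hat q_0-\sqrt{e_0-\underline e})$.
\item The function $\varsigma$ is non-decreasing, and $\varsigma(x)=x$ on the range of $Z$.
\end{enumerate}
Then $\lim_{\sigma\downarrow0}V_\sigma^{(n)}>V_{\rm IR}$ for all sufficiently large $c_{\rm P}$.
\end{proposition}
\begin{proof}
Write $\nu=\nu^{(n)}$. Let $\rho$ range over a small closed cube of functions on the support of $\nu$, centred at $\sqrt{e_0-\underline e}$, on which $0<\rho<\hat q_0$. Define
\[
\Psi_t(p):=\frac{c_{\rm P}p^2}{Z(t)^2}+\mu c_{\rm E}\,\nu\Big(\hat q_p-\frac{e_p}{2\rho}\Big)=\Big(\frac{c_{\rm P}}{Z(t)^2}-\Lambda_2\Big)p^2-\Lambda_1p+\Lambda_0 .
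\]
Here $\Lambda_1>0$ because $\rho<\hat q_0$. For large $c_{\rm P}$, the minimizer $p^*(t)$ is positive, strictly increasing and of order $1/c_{\rm P}$. Brouwer's theorem then gives a $\rho$ in the cube with $\rho^2=T^{-1}\int_0^T(e_{p^*}-\underline e)\,dt$. The plan $(p^*,-\rho)$ is individually rational, because $p^*$ increases. For large $c_{\rm P}$, its state is $X=Z$ by (b).

Any feasible plan satisfies $\varsigma(X)\le Z$ and $\E\int r^2dt\le\E\int(e_p-\underline e)dt$. Using $2\rho r=(r+\rho)^2-r^2-\rho^2$, we obtain
\[
\bar J(p,r;\nu)\ge c_{\rm E}x_0+\E\int_0^T\Big[\Psi_t(p)+\mu c_{\rm E}\,\nu\Big(\frac{(r+\rho)^2+\underline e-\rho^2}{2\rho}\Big)\Big]dt .
\]
The two sides are equal at $(p^*,-\rho)$. So the excess cost of a feasible plan over $(p^*,-\rho)$ is at least a fixed positive multiple of $\|(p-p^*,r+\rho)\|_\nu^2$. By the first paragraph of the proof of Corollary~\ref{cor:folk}, it suffices to show that $(p^*,-\rho)$ is not feasible.

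Fix $t\in(0,T)$. The continuation value of this plan, divided by $T-t$, is $(a^2+2an_1+n_2)/(4c^2)$ for some $n_1$, where
\[
n_2=\bar p^2+\frac1{T-t}\int_t^T(p^*)^2ds-\frac1T\int_0^T(p^*)^2ds>\bar p^2 .
\]
Items with bounded $I$ form a compact set. So feasibility would give an item \eqref{eq:item} that equals this value at $\theta_2$ and dominates it at $\theta_1$ and $\theta_3$. That is, the numbers $D_i:=2a_i(m_1-n_1)+m_2-n_2+4c_i^2I$ satisfy $D_1,D_3\ge0=D_2$. Write $a_2=sa_1+(1-s)a_3$. Then
\[
0\le sD_1+(1-s)D_3=4I\big(sc_1^2+(1-s)c_3^2-c_2^2\big).
\]
By (a), this forces $I=0$ and $D_1=D_3=0$. Hence $m_2=n_2>\bar p^2$, which contradicts \eqref{eq:item}.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:approx}}\label{sec:app}

The constraint must be preserved exactly, because $\K$ has no interior. We work in the space
\[
\D:=\{\Lambda(g^+-g^-):\ \Lambda>0,\ g^\pm\in\K\},
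\]
which is a vector space since $\K$ is convex. Put $\Delta_0:=\min_{\Oc}(\bar e-\underline e)>0$.

\begin{lemma}\label{lem:D}
\begin{enumerate}[{\rm(i)}]
\item For $f_1,\dots,f_l\in\D$, there are $g_0\in\K$ and $\epsilon>0$ such that $g_0+\sum_ju_jf_j\in\K$ whenever $\max_j|u_j|\le\epsilon$.
\item The space $\D$ is a dense subalgebra of $C(\Oc)$. If $f\in\D$ and $\min f>0$, then $\sqrt f\in\D$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), write $f_j=\Lambda_j(g_j^+-g_j^-)$, and let $g_0$ be the average of all the $g_j^\pm$.

For (ii), note that $\D$ contains the constants, because $\underline e$ and $\underline e+\Delta_0$ belong to $\K$. Let $f\in\D$, and let $\psi$ be concave and $C^1$ on a compact interval containing the range of $f$. Then $\psi(f)$ is an infimum of functions $uf+u'$ with bounded coefficients. Apply (i) to $f$ and $1$. Since $\K$ is closed under infima, $g_0+\epsilon'\psi(f)\in\K$ for small $\epsilon'>0$. Hence $\psi(f)\in\D$.

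Taking $\psi(x)=-x^2$ shows that $\D$ is an algebra, and $\psi(x)=\sqrt x$ gives the last claim. The space $\D$ contains $e_{\pm\bar p}-e_0$, and hence $a/c^2$ and $1/c^2$. It also contains the product of $\bar e-\underline e$ with the indicator of any bloc. So it separates points, and the Stone--Weierstrass theorem applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Put $H:=T/N$, $t_k:=kH$ and $\beta:=1/(N+1)$, so that $\alpha=(1-\beta)H$.

\emph{Step 1: finite information.} Let $\bar q:=\nu'(\hat q_p+r)$. By \eqref{eq:energy}, $\E\int_0^T\bar q^2dt\le C$. For finite increasing $\sigma$-fields $\G_k\subset\F_{t_k}$, write
\[
\langle f\rangle_k:=\E\Big[\frac1H\int_{t_k}^{t_{k+1}}f(s)\,ds\,\Big|\,\G_k\Big].
\]
Choose the $\G_k$ so that $\langle\bar q\rangle_k$ is within $1/N$, in $L^2$, of the same conditional expectation given $\F_{t_k}$. Null atoms are discarded.

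Let $\hat Q$ start at zero and have slope $\langle\bar q\rangle_k$ on $[t_k,t_{k+1}]$. The increments $\int_{t_k}^{t_{k+1}}\bar q\,ds$, centred given $\F_{t_k}$, form a martingale whose second moment is at most $CH$. Doob's inequality and the Cauchy--Schwarz inequality give
\begin{align}\label{eq:Qhat}
\E\|Q-\hat Q\|_\infty^2+\E\sup_{|t-s|\le H}|\hat Q(t)-\hat Q(s)|^2\le C/N .
\end{align}

\emph{Step 2: a constraint valid for all types.} Set $Y_N:=0$ and
\[
Y_k:=\E[Y(t_k)|\G_k]\wedge\big(H\langle e_p\rangle_k+\E[Y_{k+1}|\G_k]\big).
\]
By Lemma~\ref{lem:K}, $Y_k\in(T-t_k)\K$. By \eqref{eq:feas} and backward induction, $Y_k=\E[Y(t_k)|\G_k]$ holds $\nu'$-a.e. Define
\[
\phi_k:=\frac{Y_k-\E[Y_{k+1}|\G_k]}H,\qquad\gamma_k:=\langle e_p\rangle_k-\phi_k .
\]
Then $\gamma_k\ge0$ on all of $\Oc$, and $\gamma_k=\langle r^2\rangle_k$ holds $\nu'$-a.e. The function $H\gamma_k$ is a difference of two elements of $(T-t_k)\K$. So $\gamma_k\in\D$, and its supremum and Lipschitz constant are at most $CN$. Telescoping gives
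\begin{align}\label{eq:gamma}
H\sum_k\E\gamma_k\le T\bar e .
\end{align}

\emph{Step 3: a lottery for each atom.} Fix $k$ and an atom of $\G_k$. Partition $[-\bar p,\bar p]$ into finitely many intervals $P_j\ni p_j$ of length at most $1/N$, such that $\|e_p-e_{p_j}\|_\infty\le\beta\Delta_0/3$ for $p\in P_j$. Omitting intervals of zero mass, put
\[
\pi_j:=\langle\mathbf 1_{\{p\in P_j\}}\rangle_k,\qquad r_j(\theta):=\pi_j^{-1}\langle r(\cdot,\theta)\mathbf 1_{\{p\in P_j\}}\rangle_k,\qquad|z|_\pi^2:=\sum_j\pi_jz_j^2 .
\]
By Jensen's inequality, $|(r_j)|_\pi^2\le\gamma_k$ holds $\nu'$-a.e.

Let $(\Theta,\Theta')$ be an optimal coupling of $\nu$ and $\nu'$, and define $\check r_j(\Theta):=\E[r_j(\Theta')|\Theta]$. Then
\[
|\check r(\Theta)|_\pi^2\le\gamma_k(\Theta)+CN\,\E\big[|\Theta-\Theta'|\,\big|\,\Theta\big].
\]
So the distance from $\check r(\theta)$ to the ball $\{|z|_\pi^2\le\gamma_k(\theta)\}$ has $L^2(\nu)$-norm at most $CN^{-1/2}$. Approximate $\check r$ in $L^2(\nu)$ by a continuous function, project it pointwise onto this ball, and approximate the result uniformly using Lemma~\ref{lem:D}(ii). We obtain $\rho_j\in\D$ with
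\begin{align}\label{eq:rho}
|\rho|_\pi^2\le\gamma_k+\beta\Delta_0/3\quad\text{on }\Oc,\qquad\nu\big(|\rho-\check r|_\pi^2\big)\le C/N .
\end{align}

The residual
\[
\varrho:=\sum_j\pi_j(e_{p_j}-\rho_j^2)-\phi_k=\gamma_k-|\rho|_\pi^2+\Big(\sum_j\pi_je_{p_j}-\langle e_p\rangle_k\Big)
\]
belongs to $\D$ and is at least $-2\beta\Delta_0/3$. By Lemma~\ref{lem:D}(ii),
\[
\rho_*:=\Big(\bar e-\underline e+\frac{1-\beta}\beta\varrho\Big)^{1/2}\in\D .
\]
Consider the lottery that selects $(p_j,\rho_j)$ with probability $(1-\beta)\pi_j$, and each of $(\bar p,\pm\rho_*)$ with probability $\beta/2$. Write $(\tilde p,\tilde r)$ for its outcome and $\E_k$ for its mean. By construction, the following identity holds exactly on $\Oc$:
\begin{align}\label{eq:exact}
\E_k[e_{\tilde p}-\tilde r^2]=(1-\beta)\phi_k+\beta\underline e .
\end{align}

\emph{Step 4: the strict simple plan.} For $k=0,\dots,N-1$, reveal the atom of $\G_k$ at time $k\alpha$. Divide $[k\alpha,(k+1)\alpha)$ into intervals of length $h$, and on each one play a fresh draw from that atom's lottery. This defines a simple plan $(\tilde p,\tilde r)$.

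Suppose that node $v$ ends at time $(k+u)\alpha$, with $0<u\le1$. By \eqref{eq:exact},
\[
F_v=(1-\beta)\frac\alpha H\big((1-u)Y_k+u\,\E[Y_{k+1}|\G_k]\big)+\beta(N-k-u)\alpha\,\underline e\ \in\ (N-k-u)\alpha\,\K .
\]
The plan uses a finite set of distortions in $\D$, which does not depend on $h$. Let $g_0$ and $\epsilon$ be given by Lemma~\ref{lem:D}(i) for this set. Then \eqref{eq:strict} holds with $w=\alpha\epsilon/2$. So the plan is strict for all small $h$.

\emph{Step 5: comparison of costs.} Let $f_0(\theta,p)$ and $f_1(\theta,p)$ have suprema and Lipschitz constants at most $C$. Then
\begin{align}\label{eq:lin}
\big|\E_k\,\nu\big(f_0(\cdot,\tilde p)+f_1(\cdot,\tilde p)\tilde r\big)-\big\langle\nu'\big(f_0(\cdot,p)+f_1(\cdot,p)r\big)\big\rangle_k\big|\le CN^{-1/2}.
\end{align}
Indeed, the terms in $\pm\rho_*$ cancel. Replacing $\rho_j$ by $\check r_j$ costs $CN^{-1/2}$ by \eqref{eq:rho}. Rounding the price, changing $\Theta$ to $\Theta'$ and dropping the factor $1-\beta$ each cost at most $CN^{-1}(1+\sqrt N)$, because $|(r_j)|_\pi\le C\sqrt N$.

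By \eqref{eq:exact}, we also have $\E_k\tilde r^2=(1-\beta)\gamma_k+O(1/N)$ uniformly on $\Oc$. Since $\ell_2\gamma_k$ is $CN$-Lipschitz,
\begin{align}\label{eq:quad}
\big|\E_k\,\nu(\ell_2\tilde r^2)-\langle\nu'(\ell_2r^2)\rangle_k\big|\le\frac CN\big(1+\nu(\gamma_k)\big).
\end{align}
The same identity and \eqref{eq:gamma} give $\|(\tilde p,\tilde r)\|_\nu\le C$.

Let $\tilde Q$ be the cumulative output of the simple plan. As $h\to0$, Doob's inequality shows that $\tilde Q$ converges, uniformly in time and in $L^2$, to a path with slope $\E_k\nu(\hat q_{\tilde p}+\tilde r)$ on $[k\alpha,(k+1)\alpha]$. By \eqref{eq:lin}, this path is within $CN^{-1/2}$ of $t\mapsto(1-\beta)\hat Q\big(\frac t{1-\beta}\wedge T\big)$. With \eqref{eq:Qhat}, we get $\E\|\tilde Q-\hat Q\|_\infty^2\le C/N$ for small $h$.

Put $(\hat X,\hat A):=\Gamma(\mu\hat Q)$. By \eqref{eq:Gamma}, the states of both plans are within $CN^{-1/2}$ of $(\hat X,\hat A)$ in expected supremum norm. So their terminal costs differ by at most $CN^{-1/2}$.

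In the $k$-th period of either plan we have $|t-t_k|\le H$. Replace $(t,X(t))$ there by the $\G_k$-measurable pair $(t_k,\hat X(t_k))$. By \eqref{eq:Gamma} and \eqref{eq:Qhat}, this changes each running cost by at most $CN^{-1/2}$. The two running costs become
\[
H\sum_k\E\big\langle\nu'\big(L(t_k,\hat X(t_k),\cdot,p,r)\big)\big\rangle_k
\quad\text{and}\quad
(1-\beta)H\sum_k\E\,\E_k\,\nu\big(L(t_k,\hat X(t_k),\cdot,\tilde p,\tilde r)\big)+O(\alpha).
\]
The first is bounded by $C$ in absolute value. By \eqref{eq:lin}, \eqref{eq:quad} and \eqref{eq:gamma}, they differ by at most $CN^{-1/2}$. This completes the proof.
\end{proof}

\end{document}
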